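\documentclass[10pt,reqno]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tPP}{\tilde{\mathbb{P}}}
\newcommand{\cE}{\mathcal{E}}

\title[The Exact Error of Iterated Optimal Stopping]{The Exact Error of Iterated
Optimal Stopping for the American Put and Its Exercise Boundary in Jump Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how fast the iteration of Bayraktar and Xing converges to the American put
in a jump diffusion model with constant positive interest rate, volatility and jump
intensity $\lambda$. At each point of the continuation region, the $n$-th root of $n!$
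times the error tends to $\lambda\rho t$, where $t$ is the time to maturity and $\rho$ is
the infimum of the moment generating function of the logarithmic jumps. When the jumps
have a density satisfying a Cram\'er type condition, the error is asymptotic to an
explicit multiple of $(\lambda\rho t)^n/(n!\,n^{5/2})$. When they are also unbounded
above, the error in the exercise boundary is asymptotic to an explicit multiple of
$(\lambda\rho t)^n/(n!\,n^{2})$. Both conditions hold in the models of Merton and Kou.
\end{abstract}

\maketitle

\section{Introduction}

In jump diffusion models, such as those of Merton \cite{merton} and of Kou and Wang
\cite{kw}, the price $u$ of the American put solves a non-local free boundary problem.
Bayraktar \cite{b} and Bayraktar and Xing \cite{bx} replace it by a sequence of local
problems. The $n$-th of these gives the price $u_n$ of a put that must be exercised no
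later than the $n$-th jump, together with its logarithmic exercise boundary $b_n$. They
show that
\begin{equation}\label{eq:old}
0\le u-u_n\le K\left(1-e^{-(r+\lambda)t}\right)^n\left(\frac{\lambda}{\lambda+r}\right)^n,
\end{equation}
in which $K$ is the strike, $r$ the interest rate, $\lambda$ the jump intensity and $t$
the time to maturity. They also observe numerically that $b_n$ approaches the true
boundary $b$ quickly. The bound \eqref{eq:old} does not involve the jump distribution. We
ask what the two errors $u-u_n$ and $b_n-b$ actually are, and which features of the jumps
determine them.

The answer depends on $\rho=\inf_\vartheta\E e^{\vartheta Z}$, in which $Z$ is a jump of
the logarithmic price. We assume throughout that the interest rate, volatility and
intensity are positive constants and that $\E e^Z<\infty$. Then
$(n!\,(u-u_n))^{1/n}\to\lambda\rho t$ at each point of the continuation region. For the
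uniform norm the same is true with the infimum taken over $\vartheta\le0$ only (see
Proposition~\ref{prop:root}). Under the Cram\'er type condition \eqref{eq:A} on the jump
density we prove that
\[
u(x,t)-u_n(x,t)\sim C_1(x,t)\,\frac{(\lambda\rho t)^n}{n!\,n^{5/2}},\qquad x>b(t),
\]
as $n\to\infty$ (see Proposition~\ref{prop:price}). If in addition the jumps are
unbounded above, then
\[
b_n(t)-b(t)\sim C_2(t)\,\frac{(\lambda\rho t)^n}{n!\,n^{2}}
\]
(see Proposition~\ref{prop:boundary}). Both constants are positive and we give formulas
for them. Thus the boundary lags behind the price by a factor of order exactly $\sqrt n$.
This factor comes from a boundary layer of width $n^{-1/2}$, whose profile we also find.

Iterating over jump times is a classical device for piecewise deterministic processes,
see Gugerli \cite{gugerli}. Le and Wang \cite{lw} used it for regime switching models,
and \cite{hfl} and \cite{bfl} compared the resulting algorithm with policy iteration
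through worst case upper bounds and experiments. A factorial \emph{upper} bound on a
finite horizon is not surprising. It is familiar for Picard--Lindel\"of iterations (see
\cite{nevanlinna}), and here $u-u_n$ is plainly at most $K$ times the probability of
$n$ or more jumps. To our knowledge, neither a matching lower bound nor a rate for $b_n$
has been given. The regularity of $b_n$ is studied in \cite{bx2}. The usual
non-degeneracy argument for approximate free boundaries (see Brezzi and Caffarelli
\cite{bc}) would bound $b_n-b$ only by the square root of the price error. Our main
outside tool is the local limit theorem for random walks conditioned to stay positive. It
goes back to Iglehart \cite{iglehart} and others, and we use the form given by Grama and
Xiao \cite{gx}. We need it for a barrier that moves with the Brownian path, and we prove
the required extension. Related results on moving barriers are in \cite{dsw} and
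\cite{swz}.

In Section 2 we recall the approximating sequence and enclose its error between two
expectations for a killed random walk. Section 3 contains the convergence analysis. In
Section 4 we evaluate the constants for the models of Kou and Merton.

\section{The Approximating Sequence and a Random Walk Representation of Its Error}

Let $r,\sigma,\lambda,K>0$. Let $W$ be a Brownian motion, $N$ a Poisson process with rate
$\lambda$, and $Z,Z_1,Z_2,\dots$ random variables with distribution $F$, all independent.
We write $M(\vartheta)=\E e^{\vartheta Z}\in(0,\infty]$ and assume $M(1)<\infty$. Under
the pricing measure the logarithm of the stock price is $x+Y_s$, in which
\[
Y_s=B_s+U_{N_s},\qquad B_s=as+\sigma W_s,\qquad U_k=Z_1+\dots+Z_k,\qquad
a=r+\lambda-\lambda M(1)-\tfrac12\sigma^2 .
\]
Let $\ell=\log K$ and $g(x)=(K-e^x)^+$. The put with time to maturity $t$ has the price
$u(x,t)=\sup_{\tau\le t}\E[e^{-r\tau}g(x+Y_\tau)]$, the supremum being over stopping
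times. With $Pf(x,t)=\E f(x+Z,t)$, the sequence of \cite{b,bx} is $u_0=g$,
$u_n=Ju_{n-1}$, in which
\[
Jf(x,t)=\sup_{\tau\le t}\E\left[\int_0^\tau\lambda e^{-(r+\lambda)s}Pf(x+B_s,t-s)\,ds
+e^{-(r+\lambda)\tau}g(x+B_\tau)\right]
\]
and $\tau$ is a stopping time of $W$. We denote the error by $e_n=u-u_n$. For $x\ne\ell$
let
\[
h(x)=\left(\tfrac12\sigma^2g''+ag'-(r+\lambda)g+\lambda Pg\right)(x)=
\begin{cases}\lambda\E(e^{x+Z}-K)^+-rK,&x<\ell,\\ \lambda\E(K-e^{x+Z})^+,&x>\ell.\end{cases}
\]
The function $h$ is bounded, and it is nondecreasing on $(-\infty,\ell)$. We define
\begin{equation}\label{eq:Pi}
b_*=\sup\{x<\ell:h(x)\le0\},\qquad \Pi(dy)=h^+(y)\,dy+\tfrac12\sigma^2K\,\delta_\ell(dy).
\end{equation}
The measure $\Pi$ is carried by $[b_*,\infty)$.

\begin{remark}\label{rem:known}
We will use the following known properties.
\begin{enumerate}
\item[1)] (\cite{b}, Remark 2.1 and Section 3.) The functions $u_n$ and $u$ are
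continuous, nonincreasing in $x$ and nondecreasing in $t$. We have $g\le u_n\le u\le K$,
$u_n\uparrow u$ uniformly, and $u=Ju$. For $n\ge1$ and $t>0$,
$\{u_n>g\}=\{x>b_n(t)\}$ and $\{u>g\}=\{x>b(t)\}$, in which
$-\infty<b\le b_{n+1}\le b_n<\ell$ are nonincreasing functions. The times
\[
\tau_n=\inf\{s:x+B_s\le b_n(t-s)\}\wedge t,\qquad
\tau_\infty=\inf\{s:x+B_s\le b(t-s)\}\wedge t
\]
are optimal for $Ju_{n-1}(x,t)$ and $Ju(x,t)$, respectively. For $x>b_n(t)$ the function
$u_n$ is a classical solution of
\begin{equation}\label{eq:pde}
\partial_tu_n=\tfrac12\sigma^2\partial_x^2u_n+a\partial_xu_n-(r+\lambda)u_n+\lambda Pu_{n-1},
\end{equation}
and $\partial_xu_n(\cdot,t)$ is continuous across $b_n(t)$. The same holds for $u$ and
$b$, with $Pu$ in the last term.
\item[2)] (\cite{bx}, Remark 2.1.) If $\sigma_n$ is the $n$-th jump time of $N$, then
$u_n(x,t)=\sup_{\tau\le t\wedge\sigma_n}\E[e^{-r\tau}g(x+Y_\tau)]$.
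\item[3)] (\cite{lm}, \cite{yjb}.) The function $b$ is continuous and $b(0+)=b_*$.
\item[4)] (\cite{bx2}, Proposition 2.2, Corollary 3.1 and Theorem 4.1.) Suppose that the
support of $F$ is unbounded above. Then $\partial_tu$ is continuous on
$\R\times(0,\infty)$, $b$ is continuously differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:Gamma}
\Gamma(t):=\partial_x^2(u-g)(b(t)+,t)
=-\frac2{\sigma^2}\big(h+\lambda P(u-g)\big)(b(t),t)>0 .
\end{equation}
\end{enumerate}
\end{remark}

These properties imply that
\begin{equation}\label{eq:bn}
b_n\downarrow b\ \text{ locally uniformly on }(0,\infty),\qquad b\le b_n\le b_* .
\end{equation}
Indeed, $u_n\uparrow u$ gives pointwise convergence, which is locally uniform because the
$b_n$ are monotone and $b$ is continuous. If $b_*<x<\ell$, then $h(x)>0$, and the choice
$\tau=t$ in $Jg$ gives $u_1(x,t)\ge g(x)+th(x)+o(t)$ as $t\to0$. Hence $b_1(t)<x$ for
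small $t$, and so for all $t$.

Now fix $\vartheta$ with $M(\vartheta)<\infty$. Under a new measure $\tPP$, let $B$ have
drift $a+\sigma^2\vartheta$ and let the $Z_k$ have distribution
$e^{\vartheta z}F(dz)/M(\vartheta)$, all still independent. Put
$\tilde Pf(x,t)=\tE f(x+Z_1,t)$, and define the normalized error $f_n$ by
\begin{equation}\label{eq:fn}
e_n(x,t)=e^{\vartheta x-\gamma t}\,\frac{(\lambda M(\vartheta))^n\,t^{n+1}}{(n+1)!}\,f_n(x,t),
\qquad \gamma=r+\lambda-a\vartheta-\tfrac12\sigma^2\vartheta^2 .
\end{equation}
Let $T_0=0$, and let $T_1<\dots<T_{n+1}$ be the order statistics of $n+1$ independent
uniform points of $[0,t]$, independent of $B$ and $U$. For $0\le k<n$ we define the
barriers
\[
c^+_{n,k}=\sup_{T_k\le s\le T_{k+1}}\big(b(t-s)-B_s\big),\qquad
c^-_{n,k}=\sup_{T_k\le s\le T_{k+1}}\big(b_{n-k}(t-s)-B_s\big).
\]

\begin{proposition}\label{prop:rep}
For $n\ge1$ and $t>0$ we have $G_n(\tau_n)\le f_n(x,t)\le G_n(\tau_\infty)$, in which
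\begin{equation}\label{eq:G}
G_n(\tau)=\tE\int_0^\tau\frac{n+1}{t}\Big(1-\frac st\Big)^n\tilde Pf_{n-1}(x+B_s,t-s)\,ds .
\end{equation}
Moreover $f_n^-\le f_n\le f_n^+$, in which
\begin{equation}\label{eq:fpm}
f_n^\pm(x,t)=\tE\left[f_0(x+U_n+B_{T_n},t-T_n);\ x+U_k>c^\pm_{n,k},\ 0\le k<n\right].
\end{equation}
\end{proposition}

\begin{proof}
The time $\tau_n$ is optimal for $Ju_{n-1}$ and admissible for $Ju$. Subtracting the two
rewards gives
\[
e_n(x,t)\ge\E\int_0^{\tau_n}\lambda e^{-(r+\lambda)s}Pe_{n-1}(x+B_s,t-s)\,ds .
\]
In the same way $\tau_\infty$ gives the reverse inequality. We substitute \eqref{eq:fn}
and recognize $\exp(\vartheta B_s-(a\vartheta+\sigma^2\vartheta^2/2)s)$ as the Girsanov
density. This proves the first assertion. The weight in \eqref{eq:G} is the density of
$T_1$, and given $T_1=s$ the other $n$ points are uniform on $[s,t]$. The second assertion
therefore follows from the first by induction and the Markov property.
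\end{proof}

\section{Convergence Analysis of the Prices and the Exercise Boundaries}

Below, $C$ denotes a constant that does not depend on $n$ and may change from line to
line.

\subsection{The rate for an arbitrary jump distribution}
Let
\[
\rho=\inf_{\vartheta\in\R}M(\vartheta),\qquad \rho_-=\inf_{\vartheta\le0}M(\vartheta),
\qquad\text{so that }0\le\rho\le\rho_-\le1 .
\]

\begin{proposition}\label{prop:root}
For $t>0$ and $x>b(t)$,
\[
\lim_{n\to\infty}\big(n!\,e_n(x,t)\big)^{1/n}=\lambda\rho t,\qquad
\lim_{n\to\infty}\Big(n!\,\sup_ye_n(y,t)\Big)^{1/n}=\lambda\rho_-t .
\]
\end{proposition}

\begin{proof}
\emph{Upper bounds.} Let $M(\vartheta)<\infty$. We claim that
$e_0(y,s)\le Ce^{\vartheta y}$ for $s\le t$. For $\vartheta\ge0$ this follows from
$e_0\le K1_{\{y>b(t)\}}$. For $\vartheta<0$ it follows from
$g(y)\le Ke^{\vartheta(y-\ell)}$ and optional sampling of the exponential martingale of
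$Y$. Hence $f_0(y,s)\le C/s$. Since $\tE(t-T_n)^{-1}=(n+1)/t$, Proposition~\ref{prop:rep}
gives
\[
e_n(y,t)\le Ce^{\vartheta y}(\lambda M(\vartheta)t)^n/n!,\qquad y\in\R .
\]
As $e_n(y,t)=0$ for $y\le b(t)$, both upper bounds follow.

\emph{The pointwise lower bound.} We may assume $\rho>0$. We first show that for
$0<\rho'<\rho$ there is an $L$ such that
\begin{equation}\label{eq:tube}
\PP\big(\max_{k\le n}|U_k|\le L\big)\ge(\rho')^n\qquad\text{for all large }n .
\end{equation}
If $Z\ge0$ or $Z\le0$ almost surely, then $\rho=F(\{0\})$ and this is clear. Otherwise,
for large $j$ the functions $M_j(\vartheta)=\E[e^{\vartheta Z};|Z|\le j]$ are continuous
and coercive, and they increase to $M$. The compact sets $\{M_j\le\rho'\}$ decrease to
the empty set, so $\min M_j>\rho'$ for some $j$. If $\vartheta_j$ is the minimizer, the
distribution proportional to $e^{\vartheta_jz}1_{\{|z|\le j\}}F(dz)$ is centered. Consider
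the walk with this step distribution, started anywhere in $[-L/2,L/2]$. By Donsker's
theorem, it stays in $[-L,L]$ for $L^2$ steps and ends in $[-L/2,L/2]$ with probability
at least $c>0$, where $c$ does not depend on the large integer $L$. So the probability in
\eqref{eq:tube} is at least $(\min M_j)^ne^{-|\vartheta_j|L}c^{1+n/L^2}$, and a large $L$
gives \eqref{eq:tube}.

Now take $\vartheta=0$ in \eqref{eq:fpm}. Choose $n_0$ with $b_{n_0}(t)<x$, and
$\eta\in(0,t/2)$. The set $\{u_{n_0}>g\}$ is open. Hence, with positive probability,
$x+B_s>b_{n_0}(t-s)$ on $[0,\eta]$ and $x+B_s\in(\ell+L,\ell+L+1)$ on $[\eta,t]$.
Intersect this event with the one in \eqref{eq:tube} and with
$\{\eta<T_1,\ T_{n+1}<t-\eta\}$. For $n\ge n_0$ all the constraints in $f_n^-$ then hold,
and the integrand is at least $u(\ell+2L+1,\eta)/t>0$. The three events are independent,
so $\liminf f_n(x,t)^{1/n}\ge(1-2\eta/t)\rho'$. We let $\eta\to0$ and $\rho'\to\rho$.

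\emph{The uniform lower bound.} Only the case $\rho<\rho_-$ remains. Then
$M(\vartheta)<1$ for some $\vartheta>0$, so $\E Z\in[-\infty,0)$. For large integers $L$
the distribution of $Z$ given $|Z|\le L$ has negative mean. By time reversal, given that
$|Z_k|\le L$ for all $k\le n$, the event $\{U_n=\min_{0\le k\le n}U_k\}$ has probability
at least some $c>0$ independent of $n$. Hence there is an integer $j_n\in[0,nL]$ with
\[
\PP\Big(U_n=\min_{0\le k\le n}U_k\in[-j_n,1-j_n)\Big)\ge\frac{c\,F([-L,L])^n}{nL+1}.
\]
Take $x_n=\ell+j_n+2$, and intersect this event with $\{\sup_{s\le t}|B_s|<1\}$ and
$\{T_{n+1}<t-\eta\}$. All the constraints in $f_n^-(x_n,t)$ hold, and the integrand is at
least $u(\ell+4,\eta)/t$. Letting $L\to\infty$ and $\eta\to0$, we get
$\liminf(\sup_yf_n(y,t))^{1/n}\ge1\ge\rho_-$.
\end{proof}

\subsection{The exact error of the prices}
In the rest of this section we assume that $F$ has a density $F'$, and that for some
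$\theta\in\R$ and $\epsilon>0$
\begin{equation}\label{eq:A}
\int_\R ze^{\theta z}F(dz)=0,\qquad e^{\theta z}F'(z)\le Ce^{-2\epsilon|z|},\quad z\in\R .
\end{equation}
Then $\rho=M(\theta)>0$. From now on $\vartheta=\theta$ in \eqref{eq:fn}. Under $\tPP$ the
walk $U$ is centered. Its steps have a density $q(z)\le Ce^{-2\epsilon|z|}$, and we denote
their variance by $\nu^2$.

For $y\ge0$ let $\kappa_y=\inf\{k\ge1:y+U_k<0\}$ and $H(y)=-\tE U_{\kappa_y}$. We set
$H=0$ on $(-\infty,0)$, and define $\hat H$ in the same way for the walk $-U$. It is
classical (see Section 1.1 of \cite{gx}) that on $[0,\infty)$ the function $H$ is a
positive multiple of a ladder height renewal function, and that $H(y)=\tE H(y+Z_1)$ there.
In particular $H$ is positive and continuous on $[0,\infty)$, and by subadditivity
\begin{equation}\label{eq:sub}
0\le H(y+z)-H(y)\le H(z)\le C(1+z),\qquad y\in\R,\ z\ge0 .
\end{equation}
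We will use two results on a constant barrier. Let $c_0=\sqrt{2/\pi}\,\nu^{-3}$. If
$\phi\ge0$ is continuous on $[0,\infty)$ and decays exponentially, then by Theorem 1.3 of
\cite{gx}
\begin{equation}\label{eq:llt}
n^{3/2}\,\tE[\phi(y+U_n);\kappa_y>n]\to c_0H(y)\int_0^\infty\phi(z)\hat H(z)\,dz,
\end{equation}
locally uniformly in $y\ge0$. By Lemma 2.2 of \cite{as},
\begin{equation}\label{eq:ballot}
\tPP\big(y+U_n\in[z,z+1],\ \kappa_y>n\big)\le C(1+y)(1+z)\,n^{-3/2},\qquad y,z\ge0,\ n\ge1 .
\end{equation}

The time $t-T_n$ in \eqref{eq:fpm} tends to zero, so we first study $f_0$ near maturity.
For $\psi\ge0$ we write $\|\psi\|=\int e^{\epsilon|y|}\psi(y)\,dy$.

\begin{proposition}\label{prop:initial}
Assume \eqref{eq:A}. Then $\sup_{0<t\le T}\|f_0(\cdot,t)\|<\infty$ for every $T$, and
$f_0(y,t)\,dy$ converges weakly to $e^{-\theta y}\Pi(dy)$ as $t\to0$.
\end{proposition}

\begin{proof}
Let $L^y$ be the semimartingale local time of $Y$ at $y$. For stopping times $\tau\le t$
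the Meyer--It\^o formula gives
\[
\E[e^{-r\tau}g(x+Y_\tau)]-g(x)
=\E\int_0^\tau e^{-rs}\Big(h(x+Y_s)\,ds+\tfrac12K\,dL_s^{\ell-x}\Big).
\]
We bound $e_0(x,t)$ from below by taking $\tau=t$. We bound it from above by replacing
$h$, $\tau$ and $e^{-rs}$ with $h^+$, $t$ and $1$. Let
$\Lambda(dy)=h(y)\,dy+\frac12\sigma^2K\delta_\ell(dy)$, so that $\Pi=\Lambda^+$. For
continuous $\phi\ge0$ with compact support, the occupation time formula yields
\begin{equation}\label{eq:weak}
\int_0^te^{-rs}\,\E\!\int\phi(y-Y_s)\Lambda(dy)\,ds\le\int\phi(x)e_0(x,t)\,dx
\le\int_0^t\E\!\int\phi(y-Y_s)\Pi(dy)\,ds .
\end{equation}
The inner integrals are bounded continuous functions of $Y_s$. Hence the measures
$t^{-1}e_0(x,t)\,dx$ are locally bounded, and each of their vague limit points as $t\to0$
lies between $\Lambda$ and $\Pi$. A limit point is also nonnegative, so it equals $\Pi$.

Next, $e^{-\theta y}h(y)\le Ce^{-2\epsilon y}$ for $y>\ell$. This is clear if
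$\theta\ge2\epsilon$. Otherwise it follows from $h(y)\le\lambda KF((-\infty,\ell-y))$ and
\eqref{eq:A}. By monotone convergence the second inequality in \eqref{eq:weak} extends to
$\phi(x)=e^{(\epsilon-\theta)x}$. Since $M(\theta-\epsilon)<\infty$, it gives
\[
\sup_{0<t\le T}\frac1t\int e^{(\epsilon-\theta)x}e_0(x,t)\,dx
\le\sup_{s\le T}\E e^{(\theta-\epsilon)Y_s}\int e^{(\epsilon-\theta)y}\Pi(dy)<\infty .
\]
For $t\le T$ the function $f_0=t^{-1}e^{\gamma t-\theta x}e_0$ vanishes on
$\{x\le b(T)\}$, so this proves the first assertion. It also provides the tightness
needed for the second.
\end{proof}

The next proposition shows that a bounded moving barrier affects \eqref{eq:llt} only
through its two ends.

\begin{proposition}\label{prop:moving}
Assume \eqref{eq:A}. Let $x_n$ and $c_{n,k}$ be numbers in $[-R,R]$, let $\psi_n\ge0$, and
put
\[
I_n=\tE\left[\psi_n(x_n+U_n);\ x_n+U_k>c_{n,k},\ 1\le k<n\right],\qquad n\ge2 .
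\]
Then $n^{3/2}I_n\le C(1+R)^2\|\psi_n\|$, with $C$ depending only on $q$ and $\epsilon$.
Suppose further that
\begin{enumerate}
\item[a)] $c_{n,k}\to\alpha$ and $c_{n,n-k}\to\beta$ for each fixed $k\ge1$, and
$x_n\to x\ge\alpha$;
\item[b)] $\sup_n\|\psi_n\|<\infty$, and $\psi_n(y)\,dy$ converges weakly to a measure
$\Psi$ carried by $[\beta,\infty)$.
\end{enumerate}
Then $n^{3/2}I_n\to c_0H(x-\alpha)\int\hat H(y-\beta)\Psi(dy)$.
\end{proposition}

\begin{proof}
We have $\tE\psi_n(y+Z_1)\le Ce^{-\epsilon|y|}\|\psi_n\|$. Hence
$I_n\le C\|\psi_n\|\,\tE[e^{-\epsilon|x_n+U_{n-1}|};\kappa_{2R}>n-1]$. Summing
\eqref{eq:ballot} over unit intervals gives the first assertion.

Fix $m\ge2$ and $d\in\{-R,R\}$. Let $I_n^d$ be obtained from $I_n$ by replacing $c_{n,k}$
with $d$ for $m\le k\le n-m$. Then $I_n^{R}\le I_n\le I_n^{-R}$. Ties have probability
zero, so the Markov property gives
\[
I_n^d=\tE\left[\zeta_n(x_n+U_m);\ x_n+U_k>c_{n,k},\ 1\le k<m\right],
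\]
in which
\begin{align*}
\zeta_n(z)&=\tE\left[\phi_n(z+U_{n-2m});\ z+U_k\ge d,\ 0\le k\le n-2m\right],\\
\phi_n(z)&=\int Q(z,y;c_{n,n-m+1},\dots,c_{n,n-1})\,\psi_n(y)\,dy,\\
Q(z_0,z_m;c_1,\dots,c_{m-1})&=\int_{c_1}^\infty\!\!\cdots\int_{c_{m-1}}^\infty
\prod_{j=1}^mq(z_j-z_{j-1})\,dz_{m-1}\cdots dz_1 .
\end{align*}
Since $q$ is bounded and integrable, $Q$ is uniformly continuous in all its arguments. It
is also at most $C_me^{-\epsilon|z_m-z_0|}$. Thus $\phi_n(z)\le C_me^{-\epsilon|z|}$, and
$\phi_n$ converges locally uniformly to $\phi(z)=\int Q(z,y;\beta,\dots,\beta)\Psi(dy)$.
It follows that $\sup_ze^{\epsilon|z|/2}|\phi_n(z)-\phi(z)|\to0$. By \eqref{eq:ballot} and
\eqref{eq:llt}, $n^{3/2}\zeta_n(z)\le C(1+|z|)$ and
\[
n^{3/2}\zeta_n(z)\to c_0H(z-d)\int\phi(y)\hat H(y-d)\,dy,
\]
locally uniformly in $z\ne d$. We apply dominated convergence and reverse time in $Q$ to
obtain
\begin{align*}
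\lim_{n\to\infty}n^{3/2}I_n^d={}&c_0\,\tE\left[H(x+U_m-d);\ x+U_k>\alpha,\ 1\le k<m\right]\\
&\times\int\tE\left[\hat H(y-U_m-d);\ y-U_k>\beta,\ 1\le k<m\right]\Psi(dy).
\end{align*}
With $\alpha$ in place of $d$, the first expectation would equal $H(x-\alpha)$ by
harmonicity. By \eqref{eq:sub}, this substitution changes it by at most
$H(2R)\,\tPP(\kappa_{x-\alpha}\ge m)$. Likewise, the integral differs from
$\int\hat H(y-\beta)\Psi(dy)$ by at most
$\hat H(2R)\int\tPP(y-U_k>\beta,\ 1\le k<m)\Psi(dy)$. A centered walk oscillates, so both
errors vanish as $m\to\infty$, for either value of $d$.
\end{proof}

We can now identify the error. Let
\begin{equation}\label{eq:scale}
A=c_0\int\hat H(y-b_*)\,e^{-\theta y}\,\Pi(dy),\qquad
\cE_n(t)=A\,e^{-\gamma t}\,\frac{(\lambda\rho)^n\,t^{n+1}}{(n+1)!\;n^{3/2}} .
\end{equation}
The constant $A$ is finite by Proposition~\ref{prop:initial}. It is positive because
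$\Pi$ has an atom at $\ell\ge b_*$.

\begin{proposition}\label{prop:price}
Assume \eqref{eq:A}. As $n\to\infty$,
\begin{equation}\label{eq:price}
u(x,t)-u_n(x,t)\sim\cE_n(t)\,e^{\theta x}H(x-b(t)),
\end{equation}
uniformly on compact subsets of $\{t>0,\ x>b(t)\}$. Moreover, for every $T$,
\begin{equation}\label{eq:dom}
n^{3/2}f_n(x,t)\le C(1+|x|)^2,\qquad x\in\R,\ 0<t\le T,\ n\ge2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $B^*=\sup_{s\le T}|B_s|$. In \eqref{eq:fpm} we condition on $B$ and on the points
$T_k$. Apart from the constraint with $k=0$, the conditional expectation is the quantity
$I_n$ of Proposition~\ref{prop:moving}, with
\[
\psi_n(y)=f_0(y+B_{T_n},t-T_n),\qquad R=1+|x|+|b(T)|+|\ell|+B^* .
\]
By Proposition~\ref{prop:initial}, $\|\psi_n\|\le Ce^{\epsilon B^*}$. So $n^{3/2}I_n$ is
bounded by the integrable variable $C(1+R)^2e^{\epsilon B^*}$, which proves
\eqref{eq:dom}.

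Now let $(x_n,t_n)\to(x,t)$, with $0<t<T$ and $x>b(t)$. Realize the uniform points as
$t_n$ times the first $n+1$ terms of one sequence of independent uniform variables on
$[0,1]$. Almost surely $T_k\to0$ and $T_{n-k}\to t$ for each fixed $k$. By \eqref{eq:bn}
and Remark~\ref{rem:known} 3), for both signs,
\[
c^\pm_{n,k}\to b(t)\quad(k\ge0),\qquad c^\pm_{n,n-k}\to b_*-B_t\quad(k\ge1).
\]
In particular, the constraint with $k=0$ holds for large $n$. By
Proposition~\ref{prop:initial}, $\psi_n(y)\,dy$ converges weakly to the image of
$e^{-\theta y}\Pi(dy)$ under $y\mapsto y-B_t$. We apply Proposition~\ref{prop:moving} with
$\alpha=b(t)$ and $\beta=b_*-B_t$. The two shifts by $B_t$ cancel, so
$n^{3/2}I_n\to AH(x-b(t))$ almost surely. By dominated convergence,
$n^{3/2}f_n^+(x_n,t_n)$ and $n^{3/2}f_n^-(x_n,t_n)$ both have this limit. Together with
Proposition~\ref{prop:rep}, this proves \eqref{eq:price}.
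\end{proof}

\begin{remark}
The last steps of the walk in $f_n^-$ meet the crudest boundaries $b_1,b_2,\dots$, but
only close to maturity. The upper and lower bounds agree because every $b_n$ has the same
limit there as $b$, a property pointed out in Remark 2.1 of \cite{bx}. This is why $A$ can
be computed without solving any optimal stopping problem.
\end{remark}

\subsection{The exact error of the exercise boundaries}
In this subsection we assume \eqref{eq:A} and that the support of $F$ is unbounded above,
so that Remark~\ref{rem:known} 4) applies. Let $d_n=b_n-b\ge0$. We will compute $e_n$ near
the boundary in two ways and compare the results. The first computation shows that $u_n$
and $u$ leave the pay-off with asymptotically the same curvature.

\begin{proposition}\label{prop:quad}
Under the assumptions of this subsection, if $t_n\to t>0$ and $x_n\to b(t)$, then
\begin{align*}
(u-g)(x_n,t_n)&=\big(\tfrac12\Gamma(t)+o(1)\big)\big((x_n-b(t_n))^+\big)^2,\\
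(u_n-g)(x_n,t_n)&=\big(\tfrac12\Gamma(t)+o(1)\big)\big((x_n-b_n(t_n))^+\big)^2 .
\end{align*}
\end{proposition}

\begin{proof}
Let $s<s'$, and take stopping times $\tau\le s$ and $\tau'\le s'\wedge\sigma_n$. Then
$\tau\wedge\tau'\le s\wedge\sigma_n$ and $\tau\vee\tau'\le s'$, and the two pairs of times
have the same total reward. By Remark~\ref{rem:known} 2),
$u(x,s)+u_n(x,s')\le u_n(x,s)+u(x,s')$. Hence $0\le\partial_tu_n\le\partial_tu$ on
$\{u_n>g\}$.

Let $w_n=u_n-g$. For large $n$ we have $x_n<\ell$, and for $b_n(t_n)<x\le x_n$ equation
\eqref{eq:pde} at time $t_n$ reads
\[
\tfrac12\sigma^2\partial_x^2w_n+a\partial_xw_n
=\partial_tu_n+(r+\lambda)w_n-h-\lambda Pw_{n-1}.
\]
The function $\partial_tu$ is continuous and vanishes at $(b(t),t)$, and $w_n\to u-g$
uniformly. So the right-hand side tends to $\frac12\sigma^2\Gamma(t)$, uniformly on this
interval. Since $w_n=\partial_xw_n=0$ at $b_n(t_n)$, two integrations give the second
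formula. The first one is obtained in the same way.
\end{proof}

The second computation describes the boundary layer. Let
\[
\chi_n(y,t)=\cE_n(t)\,e^{\theta b(t)}H(0)\Big(1-e^{-y\sqrt{2n/t}/\sigma}\Big),\qquad
D_n(t)=\cE_n(t)\,e^{\theta b(t)}H(0)\,\frac{\sqrt{2n/t}}{\sigma}.
\]

\begin{proposition}\label{prop:layer}
Under the assumptions of this subsection, let $t_n\to t>0$,
$0<y_n'\le y_n=O(n^{-1/2})$ and $x_n=b(t_n)+y_n$. Then
\[
e_n(x_n,t_n)\le(1+o(1))\,\chi_n(y_n,t_n).
\]
If $d_n\le y_n-y_n'$ on $[t_n/2,t_n]$, then also
$e_n(x_n,t_n)\ge(1+o(1))\,\chi_n(y_n',t_n)$.
\end{proposition}

\begin{proof}
Consider times of the form $\hat\tau_n=\inf\{s:z_n+B_s\le cs\}\wedge\bar t_n$. Since $b$
is nonincreasing, $\tau_\infty\le\hat\tau_n$ when $z_n=y_n$, $c=0$ and $\bar t_n=t_n$.
Under the condition on $d_n$, we have $\tau_n\ge\hat\tau_n$ for large $n$ when $z_n=y_n'$,
$c=\max_{[t/4,2t]}|b'|$ and $\bar t_n=t_n/2$. By Proposition~\ref{prop:rep}, it is enough
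to prove in both cases that, at the point $(x_n,t_n)$,
\begin{equation}\label{eq:goal}
n^{3/2}G_n(\hat\tau_n)\sim AH(0)\Big(1-e^{-\eta_n\sqrt{2/t}/\sigma}\Big),
\qquad \eta_n=\sqrt n\,z_n .
\end{equation}
Passing to subsequences, we may assume that $\eta_n\to\eta\in[0,\infty)$.

Let $\Phi_n=n^{3/2}\tilde Pf_{n-1}$. By \eqref{eq:dom}, $\Phi_n(y,s)\le C(1+|y|)^2$ for
$s\le2t$. Suppose that $(\xi_n,s_n)\to(b(t),t)$. Then
$n^{3/2}f_{n-1}(\xi_n+z,s_n)\to AH(z)$ for every $z\ne0$: for $z>0$ this is
\eqref{eq:price}, and for $z<0$ both sides are eventually zero. Therefore
\begin{equation}\label{eq:Phi}
\Phi_n(\xi_n,s_n)\to A\,\tE H(Z_1)=AH(0).
\end{equation}

Under $\tPP$ the process $z_n+B_s-cs$ has drift $a'=a+\sigma^2\theta-c$. We remove this
drift by Girsanov's theorem and rescale time by $n$ and space by $\sqrt n$. We then use
the classical fact that the three-dimensional Bessel process is the Doob transform of
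Brownian motion killed at zero. Let $\mathbf W$ be a three-dimensional Brownian motion and
$\mathbf e$ a unit vector. Put $R_n(v)=|\eta_n\mathbf e+\sigma\mathbf W_v|$ and
$\Delta_n(v)=(R_n(v)-\eta_n)/\sqrt n$. We obtain
\[
\frac{n^{3/2}G_n(\hat\tau_n)}{\eta_n}=\int_0^{n\bar t_n}\frac{n+1}{nt_n}
\Big(1-\frac v{nt_n}\Big)^n\,\E\left[\frac{\Xi_n(v)}{R_n(v)}\right]dv,
\]
in which
\[
\Xi_n(v)=\exp\Big(\frac{a'\Delta_n(v)}{\sigma^2}-\frac{(a')^2v}{2\sigma^2n}\Big)\,
\Phi_n\Big(x_n+\Delta_n(v)+\frac{cv}n,\ t_n-\frac vn\Big).
\]
Since $|\Delta_n(v)|\le\sigma|\mathbf W_v|/\sqrt n$, the fourth moment of $\Xi_n(v)$ is
bounded uniformly in $n$ and $v<nt_n$. By \eqref{eq:Phi}, for each $v$ we have
$\Xi_n(v)\to AH(0)$ almost surely, and hence in $L^2$. A noncentral chi-square variable is
stochastically larger than a central one, so
$\E R_n(v)^{-2}\le\E|\sigma\mathbf W_v|^{-2}=1/(\sigma^2v)$. Consequently the integrand is
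at most $Cv^{-1/2}e^{-v/(2t)}$, and by dominated convergence
\[
\frac{n^{3/2}G_n(\hat\tau_n)}{\eta_n}\to AH(0)\int_0^\infty\frac{e^{-v/t}}t\,
\E\frac1{|\eta\mathbf e+\sigma\mathbf W_v|}\,dv .
\]
For $\eta>0$ the last expectation is $\eta^{-1}$ times the probability that
$\eta+\sigma W$ stays positive on $[0,v]$. The integral is then
$\eta^{-1}(1-e^{-\eta\sqrt{2/t}/\sigma})$. For $\eta=0$ the expectation is
$\sigma^{-1}\sqrt{2/(\pi v)}$, and the integral is $\sqrt{2/t}/\sigma$. In both cases
\eqref{eq:goal} follows.
\end{proof}

\begin{proposition}\label{prop:boundary}
Assume \eqref{eq:A} and that the support of $F$ is unbounded above. For every $t>0$, as
$n\to\infty$,
\begin{equation}\label{eq:boundary}
b_n(t)-b(t)\sim\frac{e^{\theta b(t)}H(0)}{\sigma\,\Gamma(t)}\,\sqrt{\frac{2n}t}\;\cE_n(t).
\end{equation}
Moreover, for every $\eta>0$,
\begin{equation}\label{eq:profile}
(u-u_n)\Big(b(t)+\frac\eta{\sqrt n},\,t\Big)\sim
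\cE_n(t)\,e^{\theta b(t)}H(0)\Big(1-e^{-\eta\sqrt{2/t}/\sigma}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We write $D_n=D_n(t)$ and note that $\sqrt n\,D_n\to0$. We first show that there is a
constant $C_0$ such that
\begin{equation}\label{eq:apriori}
d_n\le C_0D_n\quad\text{on }[t/2,t].
\end{equation}
Otherwise, along a subsequence, there are $t_n\in[t/2,t]$ with $t_n\to t'$ and
$d_n(t_n)/D_n\to\infty$. Let $y_n=d_n(t_n)$, which tends to zero by \eqref{eq:bn}. At
$(b_n(t_n),t_n)$ we have $e_n=u-g$, so Proposition~\ref{prop:quad} gives
\[
\big(\tfrac12\Gamma(t')+o(1)\big)\,y_n^2=e_n(b(t_n)+y_n,t_n).
\]
By \eqref{eq:dom} the right-hand side is $O(\cE_n(t))$, so $y_n=o(n^{-1/2})$. Then
Proposition~\ref{prop:layer} bounds the right-hand side by
$(1+o(1))D_n(t_n)y_n\le CD_ny_n$. Hence $y_n\le CD_n$, a contradiction.

Given \eqref{eq:apriori}, Proposition~\ref{prop:layer} with $t_n=t$, $y_n=\eta/\sqrt n$
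and $y_n'=y_n-C_0D_n$ proves \eqref{eq:profile}.

Next fix $L>C_0$, and take $y_n=LD_n$ and $y_n'=(L-C_0)D_n$. The same proposition gives
\[
L-C_0+o(1)\le D_n^{-2}\,e_n(b(t)+LD_n,t)\le L+o(1).
\]
On the other hand, subtracting the two formulas of Proposition~\ref{prop:quad} gives
\[
D_n^{-2}\,e_n(b(t)+LD_n,t)=\tfrac12\Gamma(t)\Big(L^2-\big(L-d_n(t)/D_n\big)^2\Big)+o(1).
\]
So every limit point $\omega\in[0,C_0]$ of $d_n(t)/D_n$ satisfies
\[
L-C_0\le\Gamma(t)\big(L\omega-\tfrac12\omega^2\big)\le L\qquad\text{for all }L>C_0 .
\]
Dividing by $L$ and letting $L\to\infty$, we find $\omega=1/\Gamma(t)$. This is
\eqref{eq:boundary}.
\end{proof}

\begin{remark}\label{rem:post}
Since $\cE_n(t)/\cE_{n-1}(t)\sim\lambda\rho t/n$, the last two iterates give
asymptotically exact error estimates. Under the assumptions of
Propositions~\ref{prop:price} and \ref{prop:boundary}, respectively, and for $x>b(t)$,
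\[
(u-u_n)(x,t)\sim\frac{\lambda\rho t}n\,(u_n-u_{n-1})(x,t),\qquad
(b_n-b)(t)\sim\frac{\lambda\rho t}n\,(b_{n-1}-b_n)(t).
\]
Like our other results, these concern the iteration in continuous time and space, with $t$
fixed and $n\to\infty$. They do not include the error of a finite difference scheme.
\end{remark}

\section{The Performance of the Iteration in the Models of Kou and Merton}

Both models satisfy \eqref{eq:A} and have jumps that are unbounded above, so all the
results of Section 3 apply to them.

In the double exponential model,
$F'(z)=p\eta_1e^{-\eta_1z}1_{\{z\ge0\}}+(1-p)\eta_2e^{\eta_2z}1_{\{z<0\}}$ with $0<p<1$,
$\eta_1>1$ and $\eta_2>0$. Minimizing $M$ gives
\[
\rho=\frac{\big(\sqrt{p\eta_1}+\sqrt{(1-p)\eta_2}\big)^2}{\eta_1+\eta_2},\qquad
\theta=\eta_1-\frac{(\eta_1+\eta_2)\sqrt{p\eta_1}}{\sqrt{p\eta_1}+\sqrt{(1-p)\eta_2}} .
\]
Under $\tPP$ the jumps are again double exponential, with rates $\alpha_1=\eta_1-\theta$
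and $\alpha_2=\eta_2+\theta$, and $\nu^2=2/(\alpha_1\alpha_2)$. The overshoots are
exponential, so $H(y)=y+1/\alpha_2$ and $\hat H(y)=y+1/\alpha_1$ for $y\ge0$. Also,
$h(\ell+y)$ equals $\lambda Kpe^{\eta_1y}/(\eta_1-1)-rK$ for $y<0$, and
$\lambda K(1-p)e^{-\eta_2y}/(\eta_2+1)$ for $y>0$. With
$d=\ell-b_*=\eta_1^{-1}\log^+\frac{\lambda p}{r(\eta_1-1)}$, the constant in
\eqref{eq:scale} is
\begin{align*}
A=\frac{(\alpha_1\alpha_2)^{3/2}K^{1-\theta}}{2\sqrt\pi}\bigg[&
\frac{\sigma^2}2\Big(d+\frac1{\alpha_1}\Big)
+\frac{\lambda(1-p)}{(\eta_2+1)\alpha_2}\Big(d+\frac1{\alpha_1}+\frac1{\alpha_2}\Big)\\
&+r\int_0^d\Big(y+\frac1{\alpha_1}\Big)(e^{\eta_1y}-1)\,e^{\theta(d-y)}\,dy\bigg].
\end{align*}
Thus every term on the right-hand side of \eqref{eq:price} other than $b(t)$ is
elementary. The figures of \cite{bx} use $t=0.25$, $r=0.05$, $\lambda=3$, $p=0.6$ and
$\eta_1=\eta_2=25$. For these parameters $\rho=\rho_-\approx0.990$. The $n$-th iteration
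multiplies the error in the price and the error in the boundary by a factor asymptotic to
$\lambda\rho t/n\approx0.742/n$. The ratio in \eqref{eq:old} is about $0.525$.

In Merton's model, $Z$ is normal with mean $\tilde\mu$ and variance $\tilde\sigma^2$. Then
\[
\theta=-\tilde\mu/\tilde\sigma^2,\qquad \rho=e^{-\tilde\mu^2/(2\tilde\sigma^2)},\qquad
\nu=\tilde\sigma,\qquad \hat H=H,\qquad H(0)=\tilde\sigma/\sqrt2 .
\]
The last identity is Spitzer's formula for the mean ladder height (see \cite{feller},
Section XVIII.5). Tables 2 and 4 of \cite{bx} use $t=0.25$, $\lambda=0.1$,
$\tilde\mu=-0.9$ and $\tilde\sigma=0.45$. Here $\rho=e^{-2}$, so that
$\lambda\rho t\approx0.0034$, whereas $\rho_-=1$. The error at a given point of the
continuation region and the error in the boundary are therefore smaller than the uniform
error by a factor $e^{-2n+o(n)}$. In this example no bound on the uniform norm, however
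sharp, can give the true rate of either.

\end{document}
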